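# Distributed Integral Action Without Drift: Making the Wang-Elia Algorithm Input-to-State Stable Relative to a Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wang-Elia algorithm for distributed optimization is input-to-state stable (ISS) relative to a line of optimal equilibria. An arbitrarily small bias drives its state to infinity along that line. We ask whether this drift is the price of exact distributed optimization, and show that it is not. We construct a deterministic, anonymous mechanism that uses two real variables and four counters per agent and no information about the network. With it, the entire state is globally exponentially ISS relative to a finite set of optimal states, with the same convergence rate as before. If the added variables are unperturbed, the estimates eventually follow the original recursion exactly. The mechanism applies to a general class of algorithms with distributed integral action. It is discontinuous and does not communicate through weighted sums alone. Two impossibility theorems explain why: no exact gossip algorithm, however nonlinear, and no exact smooth algorithm can offer the same guarantee on all networks.

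## I. Introduction

### A. Problem Overview and Literature Review

Let $N\ge2$ agents occupy the vertices of a connected undirected graph $(\mathcal N,\mathcal E)$. Agent $i$ holds a private cost $f_i:\mathbb R\to\mathbb R$, and all agents must find the solution $\theta^\star$ of

$$\min_{\theta\in\mathbb R}\ \sum_{i\in\mathcal N}f_i(\theta).\tag{1}$$

Let $K$ be the Laplacian matrix of edge weights $k_{ij}=k_{ji}>0$, chosen so that

$$K=K^\top,\qquad \ker K=\operatorname{span}\mathbf 1,\qquad \sigma(K)\subset[0,1).\tag{2}$$

The algorithm of Wang and Elia [1], subject to perturbations $w$ and $\nu$, is

$$x^+=(I-K)x-Kz-\gamma\Phi(x)+w,\qquad z^+=z+Kx+\nu.\tag{3}$$

Here $x_i$ is the estimate of agent $i$, $z_i$ is its integrator, and $\Phi(x)=(\nabla f_i(x_i))_{i\in\mathcal N}$.

Bin, Notarnicola and Parisini [2] proved that (3) is exponentially ISS relative to a line of optimal equilibria, and showed that Gradient Tracking lacks this property. They also identified the limit of their result. The sum $\mathbf 1^\top z$ integrates $\mathbf 1^\top\nu$. Hence (3) has no compact attractor, and any constant rounding bias makes the stored and transmitted variables diverge. As they point out, this same mode is what allows the integral action to be distributed. This raises the question studied here: *can an exact distributed algorithm be robust in its entire state?*

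The same mode appears in proportional-integral consensus estimators [3], [4]. The self-healing methods of [5] accept a state that grows even without perturbations. The robust tracking methods of [6], [7] protect the estimates but, to our knowledge, do not provide a compact attractor. The estimator of [8] keeps its integrator on a torus, and we are not aware of a global ISS estimate for it.

The elementary remedies all have a cost. A leak in the integrator destroys exactness. A saturation requires a bound that depends on the network and on all the costs. Pinning one integrator to zero requires a leader, which deterministic anonymous agents cannot always elect [9]. Universal self-stabilizing algorithms [10] need no leader, but they work with exact discrete data and store descriptions of the network.

### B. Contribution

We answer the question affirmatively (Theorem 1). A *recentering* mechanism turns ISS relative to a line into ISS relative to a finite set. It preserves exactness, arbitrary initialization and the exponential rate. It has no parameters and uses no identifiers, randomness or bound on $N$. It never needs to elect a single leader: several agents may act as leaders for as long as their corrections agree.

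We also prove that two standard classes of algorithms contain no solution. The first consists of all algorithms that communicate through weighted sums (Theorem 2). The second consists of all smooth time-invariant anonymous algorithms, even on rings (Theorem 3).

Some ingredients are borrowed. Waves that eliminate competing leaders are used in the randomized, initialized protocol of Vacus and Ziccardi [11]. Distance and height counters are standard in self-stabilization [12]. The new points are that the eliminations are driven by perturbed real data, that the corrections are hidden from the optimization dynamics, and that a global ISS estimate results.

### C. Notation

The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $\sigma(\cdot)$ is the spectrum. For a signal $s$, we write $s^t$ for its value at time $t\in\mathbb N=\{0,1,\dots\}$ and $s^+$ for its next value. We set $|s|_t=\max_{k\le t}|s^k|$ and $|s|_{-1}=0$. Time intervals consist of integers. The neighbors of $i$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The hop distance is $\operatorname{dist}$, the diameter is $D$, and $\preceq$ is the lexicographic order on pairs.

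## II. The Recentered Wang-Elia Algorithm

### A. Standing Assumptions

We work with the more general system

$$x^+=F(x,Kz)+w,\qquad z^+=z+G(x,Kz)+\nu,\tag{4}$$

where $z\in\mathbb R^N$, each $x_i$ may be a vector, and $K$ satisfies (2). The components $F_i(x,p)$ and $G_i(x,p)$ depend only on $p_i$ and on the $x_j$ with $j\in\bar{\mathcal N}_i$.

**Assumption 1.** *$F$ and $G$ are globally Lipschitz, with constant $L$.*

**Assumption 2.** *There is a pair $(x^\star,z^\star)$ with $F(x^\star,Kz^\star)=x^\star$ and $G(x^\star,Kz^\star)=0$. With $\mathcal A^\star=\{x^\star\}\times(z^\star+\operatorname{span}\mathbf 1)$, there are $\alpha,\rho>0$ and $\mu\in(0,1)$ such that all solutions of (4) satisfy*

$$|(x^t,z^t)|_{\mathcal A^\star}\le\alpha\mu^t|(x^0,z^0)|_{\mathcal A^\star}+\rho|(w,\nu)|_{t-1}.\tag{5}$$

Suppose that each $\nabla f_i$ is Lipschitz and that $\sum_if_i$ is strongly convex. By [2, Theorem 1], system (3) then satisfies both assumptions for all sufficiently small $\gamma>0$, with $x^\star=\mathbf 1\theta^\star$. (The eigenvalues of the matrix $A$ in that proof are $1-\lambda\exp(\pm\mathrm i\pi/3)$ with $\lambda\in\sigma(K)\setminus\{0\}$. They are treated there as real, but the proof only needs them to lie in the open unit disk, which they do.)

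### B. The Recentering Mechanism

Certain agents, called anchors, periodically reset their integrators. A wave then tells the other agents to subtract the same amount. While the wave travels, neighbors on opposite sides of its front compensate for the mismatch.

Agent $i$ stores two real numbers $u_i,v_i$ and four counters $q_i=(a_i,d_i,e_i,h_i)\in\mathbb N^4$, which its neighbors can read. Their roles are as follows:

- $a_i$ and $d_i$ are the age and the hop count of the latest wave received;
- $e_i$ is the distance to the nearest anchor;
- $h_i$ reports back to each anchor the radius of the region it serves;
- $u_i$ and $v_i$ are the largest and smallest correction carried by the wave.

Define

$$\underline a_i=\min_{j\in\bar{\mathcal N}_i}a_j,\quad \mathcal M_i=\{j\in\bar{\mathcal N}_i: a_j=\underline a_i\},\quad \hat u_i=\max_{j\in\mathcal M_i}u_j,\quad \hat v_i=\min_{j\in\mathcal M_i}v_j .$$

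Agent $i$ is an **anchor** if $(a_i,d_i)\preceq(a_j,d_j)$ for all $j\in\mathcal N_i$. An anchor **fires** if

$$a_i\ge4h_i+4+\beta_i,\qquad \beta_i=\begin{cases}1&\text{if }(\hat u_i-u_i)-(v_i-\hat v_i)+\omega_{3,i}>0,\\0&\text{otherwise.}\end{cases}\tag{6}$$

The updates, and the correction $\Delta_i$, are given by the following table.

| | Firing anchor | Other anchor | Non-anchor |
|---|---|---|---|
| $(a_i,d_i)^+$ | $(0,0)$ | $(a_i+1,0)$ | $\operatorname{lexmin}_{j\in\mathcal N_i}(a_j,d_j)+(1,1)$ |
| $e_i^+$ | $0$ | $0$ | $1+\min_{j\in\bar{\mathcal N}_i}e_j$ |
| $(u_i,v_i)^+-(\omega_{1,i},\omega_{2,i})$ | $(z_i,z_i)$ | $(u_i,v_i)$ | $(\hat u_i,\hat v_i)$ |
| $\Delta_i$ | $z_i$ | $0$ | $\hat v_i$ if $a_i>\underline a_i$, else $0$ |

In all cases,

$$h_i^+=\max\big(\{e_i\}\cup\{h_j: j\in\mathcal N_i,\ e_j>e_i\}\big).\tag{7}$$

Let $o_{ij}=v_i$ if $a_i<a_j$, $o_{ij}=-v_j$ if $a_i>a_j$, and $o_{ij}=0$ if $a_i=a_j$. System (4) is replaced by

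$$\begin{gathered}x^+=F(x,p)+w,\qquad z^+=z-\Delta+G(x,p)+\nu,\\ p_i=\sum_{j\in\mathcal N_i}k_{ij}(z_i-z_j+o_{ij}).\end{gathered}\tag{8}$$

We call (6)–(8), together with the table, the *recentered algorithm*. Its state is $s=(x,z,u,v,q)$, and $s^0$ is arbitrary.

The signal $\omega=(\omega_1,\omega_2,\omega_3)$ is a further perturbation. Together, $(w,\nu,\omega)$ cover errors of any size in storing, transmitting and comparing the real variables. The counters are digital. Errors below $1/2$ in them are removed by rounding, and an isolated corruption amounts to a new initial condition.

### C. Main Result and Discussion

**Theorem 1.** *Under Assumptions 1 and 2, the recentered algorithm has the following properties.*

*(i) There are constants $\bar\alpha,\bar\rho>0$ and a nonempty **finite** set $\mathcal B^\star$, on which $x=x^\star$, such that every solution satisfies*

$$|s^t|_{\mathcal B^\star}\le\bar\alpha\mu^t|s^0|_{\mathcal B^\star}+\bar\rho\,|(w,\nu,\omega)|_{t-1}\qquad\forall t\in\mathbb N,\tag{9}$$

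*with the same $\mu$ as in (5).*

*(ii) For all $t\ge t_c:=2(N+1)(D+1)$, every counter is at most $5D+5$.*

*(iii) For every solution with $\omega$ bounded, from some time on, $x$ is the first component of a solution of (4) with perturbations $(w+\tilde w,\nu+\tilde\nu)$, where*

$$|(\tilde w^t,\tilde\nu^t)|\le37(2L+1)N^{5/2}D\,\sup_k|\omega^k|.$$

The proof is in Section IV. By (9), bounded perturbations give a bounded state. In [2], this holds only when the partial sums of $\mathbf 1^\top\nu$ are bounded.

By (iii), if $\omega=0$, the estimates eventually evolve exactly as in the original algorithm under the same $(w,\nu)$. In particular, they retain the asymptotic gains found in [2]. By (ii), the counters need $O(\log(D+1))$ bits after the transient.

The constants $\bar\alpha$ and $\bar\rho$ are not optimized, and our proof gives values that grow exponentially with $ND$. Only the rate and the asymptotic gain from $(w,\nu)$ to the estimates are claimed to be unchanged.

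## III. Connections with Gossip and Smooth Algorithms

In this section $f_i(\theta)=\frac12(\theta-c_i)^2$, so $\theta^\star$ is the mean of the $c_i$. An *instance* is a pair $(K,c)$, of any size, with $K$ satisfying (2).

For any fixed $\gamma\in(0,1)$, system (3) satisfies Assumption 2 on every instance. Indeed, the mean of $x-\mathbf 1\theta^\star$ contracts by the factor $1-\gamma$. Each nonzero $\lambda\in\sigma(K)$ contributes the characteristic polynomial

$$\chi(\xi)=\xi^2-(2-\lambda-\gamma)\xi+1-\lambda-\gamma+\lambda^2 .$$

Its roots lie in the open unit disk, since $|\chi(0)|<1$ and $\chi(\pm1)>0$. Thus a single recentered algorithm satisfies (9) on all instances. We now show that no gossip algorithm and no smooth algorithm does so.

### A. Gossip Algorithms

A *gossip algorithm* has a prescribed initialization $s_i^0=S(c_i)$ and the form

$$m_i=M^t(s_i,c_i),\qquad s_i^+=\Psi^t\Big(s_i,c_i,\sum_{j\in\mathcal N_i}k_{ij}(m_i-m_j)+\eta_i\Big),\qquad x_i=X^t(s_i,c_i),$$

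where $\eta$ is a perturbation. States and messages are vectors. The maps may be time-varying and discontinuous. We require only that $M^t(\cdot,c_i)$ be bounded on bounded sets, uniformly in $t$. The class contains (3), Gradient Tracking with mixing matrix $I-K$, and distributed gradient descent with diminishing steps.

The algorithm is *exact* if $x^t\to\mathbf 1\theta^\star$ on every instance when $\eta=0$. It is *robust* on an instance if, for every $\varepsilon>0$, there are $\delta,R>0$ such that $\sup_t|\eta^t|\le\delta$ implies

$$\sup_t|s^t|\le R\qquad\text{and}\qquad\limsup_t|x^t-\mathbf 1\theta^\star|\le\varepsilon .$$

This requirement is much weaker than (9).

**Theorem 2.** *All instances on which an exact gossip algorithm is robust have the same minimizer.*

*Proof.* Suppose it is robust on two instances with minimizers $\theta_1\ne\theta_2$. Take $\varepsilon=|\theta_1-\theta_2|/3$, and take $\delta,R$ valid for both. Let $\bar M$ bound the messages that their agents generate from states of norm at most $R$. Join the two graphs by one edge, of weight $k>0$ so small that (2) holds and $2k\bar M\le\delta$.

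Run the unperturbed algorithm on the joined instance. By induction on time, each half follows a solution of its own instance with a perturbation of norm at most $\delta$. Indeed, if this holds up to time $t$, both states at time $t$ are bounded by $R$. The new edge then contributes at most $2k\bar M$ to the next update.

By exactness, all estimates converge to one number. This number lies within $\varepsilon$ of both $\theta_1$ and $\theta_2$, a contradiction. ∎

### B. Smooth Algorithms

Theorem 2 exploits weak links. The next result uses only rings, and lets each agent read its two neighbors separately:

$$s_i^+=\psi(s_{i-1},s_i,s_{i+1},c_i),\qquad x_i=X(s_i,c_i),\qquad s_i\in\mathbb R^n,\quad i\in\mathbb Z/N\mathbb Z.\tag{10}$$

Transfer-function obstructions for linear algorithms appear in [13], and smooth averaging algorithms are studied by linearization in [14]. The manifold argument below parallels one for Polyak–Łojasiewicz functions; see [15].

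**Theorem 3.** *Let $\psi$ and $X$ be $C^1$. Suppose that, for all $N\ge3$ and all $c$, every equilibrium of (10) has $x=\mathbf 1\theta^\star$. Fix any $N\ge3$ and $c\in\operatorname{span}\mathbf 1$. Let $\mathcal B\neq\emptyset$ be a finite set or a compact set of equilibria. Then there are no $\alpha>0$ and $\mu\in(0,1)$ such that all solutions satisfy $|s^t|_{\mathcal B}\le\alpha\mu^t|s^0|_{\mathcal B}$.*

*Proof.* Suppose the estimate holds. Write (10) as $s^+=\Theta(s)$, and choose $m$ with $\alpha\mu^m\le1/2$. We first show that all solutions converge to one equilibrium.

Let $\mathcal B$ be finite. The estimate makes it forward invariant. The image under $\Theta^t$ of any ball containing $\mathcal B$ is connected, so for large $t$ it lies close to a single point of $\mathcal B$. Hence the nested sets $\Theta^t(\mathcal B)$ shrink to one equilibrium, which attracts every solution.

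Now let $\mathcal B$ be a compact set of equilibria. The map $g=\mathrm{id}-\Theta^m$ vanishes on $\mathcal B$ and satisfies $|g(s)|\ge|s|_{\mathcal B}/2$. Fix $\bar s\in\mathcal B$, and let $\Pi$ be the orthogonal projection onto the range of $Dg(\bar s)$. Near $\bar s$, the set $\{\Pi g=0\}$ is a $C^1$ manifold containing $\mathcal B$.

Take $s$ on this manifold, close to $\bar s$, and let $s'$ be a nearest point of $\mathcal B$. Since $(I-\Pi)Dg(\bar s)=0$,

$$|g(s)|=|(I-\Pi)(g(s)-g(s'))|\le|s|_{\mathcal B}/4,$$

so $s\in\mathcal B$. Thus $\mathcal B$ is a compact manifold without boundary.

On bounded sets, $|\Theta^{t+1}-\Theta^t|=O(\mu^t)$. Hence $\Theta^t$ converges to a continuous retraction onto $\mathcal B$, and $\mathcal B$ is contractible. A closed manifold has nonzero top homology modulo 2, so $\mathcal B$ is a point.

In both cases, call the equilibrium $\bar s$. Near it, $|\Theta^m(s)-\bar s|\le|s-\bar s|/2$, so $1$ is not an eigenvalue of $D\Theta(\bar s)$. All agents have the same state at $\bar s$, because $\Theta$ preserves this property.

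Let $\psi_1,\psi_2,\psi_3,\psi_c,X_s,X_c$ be the partial derivatives there, and put

$$A(\vartheta)=\psi_1\exp(-\mathrm i\vartheta)+\psi_2+\psi_3\exp(\mathrm i\vartheta),\qquad \Gamma(\vartheta)=X_s(I-A(\vartheta))^{-1}\psi_c+X_c .$$

The trigonometric polynomial $\det(I-A(\vartheta))$ is nonzero at $0$, so it has finitely many zeros modulo $2\pi$. For every large prime $P$, none of them is a multiple of $2\pi/P$.

On the ring of size $P$, the implicit function theorem therefore continues the uniform equilibrium to all nearby $c$. The derivative of the resulting map $c\mapsto x$ is circulant with symbol $\Gamma$. By hypothesis, it equals $\mathbf 1\mathbf 1^\top/P$. Hence $\Gamma(0)=1$ and $\Gamma(2\pi/P)=0$ for all large primes $P$. This contradicts the continuity of $\Gamma$ at $0$. ∎

## IV. Stability Analysis

We prove Theorem 1 in four steps. First, anchors can only disappear. Second, while none disappears, they fire together and issue almost equal corrections. Third, such corrections do not disturb the estimates. Finally, we combine these facts to obtain (9).

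Throughout, $C$ denotes a constant that may change from line to line. It depends only on the network and on the data in Assumptions 1 and 2.

### A. The Counters

The counters depend on the real variables only through the bits $\beta_i$. The results of this subsection hold for arbitrary bits. Let $Z^t$ be the set of anchors at time $t$.

**Lemma 1.** *For all $t$, $\emptyset\ne Z^{t+1}\subseteq Z^t$.*

*Proof.* Let $\kappa_i^t=(a_i^t-t,d_i^t)$. The anchors are the local minimizers of $\kappa^t$, so at least one exists. An anchor satisfies $\kappa_i^{t+1}\preceq\kappa_i^t$.

If $i$ is not an anchor and $j$ is a minimizing neighbor, integrality gives

$$\kappa_j^t\prec\kappa_j^t+(0,1)=\kappa_i^{t+1}\preceq\kappa_i^t .$$

Thus every $\kappa_i$ is nonincreasing in time. In particular, $\kappa_j^{t+1}\prec\kappa_i^{t+1}$, so $i\notin Z^{t+1}$. ∎

A *phase* is a maximal interval $[t_-,t_+]$, possibly infinite, on which $Z^t$ equals a fixed set $Z$. By Lemma 1, a solution has at most $N$ phases, and some agent $r$ is an anchor at all times. We fix such an $r$.

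Within a phase, define for $i\in\mathcal N$ and $k\in Z$

$$\bar e_i=\operatorname{dist}(i,Z),\quad \mathcal C_k=\{i:\operatorname{dist}(i,k)=\bar e_i\},\quad \bar h_k=\max_{i\in\mathcal C_k}\bar e_i,\quad H=\max_i\bar e_i\le D .$$

**Lemma 2.** *For $t\in[t_-+2D+2,t_+]$, we have $h_i^t\le D$ for all $i$, and $h_k^t=\bar h_k$ for all $k\in Z$. Moreover, claim (ii) of Theorem 1 holds.*

*Proof.* By induction on $n$, at time $t_-+1+n$ we have $e_i=\bar e_i$ if $\bar e_i\le n$, and $e_i>n$ otherwise. So $e=\bar e$ from time $t_-+D+1$ on.

Now apply (7), with downward induction on $\bar e_i$. After $D+1$ further steps, $h_i$ is the largest value of $\bar e$ reachable from $i$ along paths on which $\bar e$ strictly increases. From an anchor $k$, these paths reach exactly $\mathcal C_k$. This proves the first claim.

For (ii), we have $e_r^t=0$ for $t\ge1$, and hence $e_i^t\le D$ for $t\ge D+1$. Since there are at most $N$ phases, the first claim applies at some time not exceeding $t'=N(2D+2)$. By (7), $\max_ih_i\le D$ from then on.

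Rule (6) now gives $a_r^t\le4D+5$ for $t>t'$. Since $a_i^+\le a_j+1$ for all $j\in\bar{\mathcal N}_i$, we get $a_i^t\le5D+5$ for $t>t'+D$.

Finally, induction on $t$ shows that $d_i^t\le a_i^t$ whenever $a_i^t<t$. For $t\ge t_c$, this applies to every agent. ∎

### B. Synchronization and Agreement of the Anchors

Define the *stamp* $b_i^t=t-a_i^t$. The table gives

$$b_i^{t+1}=t+1\ \text{ if $i$ fires at time $t$},\qquad b_i^{t+1}=\max_{j\in\bar{\mathcal N}_i}b_j^t\ \text{ otherwise}.\tag{11}$$

The stamp of an anchor changes only when it fires. We call $T$ a *pulse* of $k$ if $k$ fires at time $T-1$.

Fix a phase. Call a walk *free* if it has no anchor in its interior. Call distinct anchors $k,l$ *adjacent* if an edge joins some $i\in\mathcal C_k$ to some $j\in\mathcal C_l$. The sets $\mathcal C_k$ cover $\mathcal N$, so adjacency makes $Z$ a connected graph.

Since $|\bar e_i-\bar e_j|\le1$, adjacent anchors are joined by a free walk of length

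$$\ell=\bar e_i+1+\bar e_j\le2\min\{\bar h_k,\bar h_l\}+2.\tag{12}$$

Let $J=[t_-+2D+3,\ t_+-4D-4]$, which may be empty.

**Lemma 3.** *All anchors have the same pulses $T_0<T_1<\cdots$ in $J$. Any $4D+6$ consecutive instants of $J$ contain a pulse. If $T_n,T_{n+1}\in J$, then $T_{n+1}-T_n\in\{4H+5,4H+6\}$, and all anchors have the same bit at time $T_n+4H+4$.*

*Proof.* Let $T\in J$ be a pulse of $k$, and let $l$ be adjacent to $k$. By (11), $b_l^{T+\ell}\ge T>b_l^{T-1}$. Since $l$ remains an anchor, it has a pulse $T'\in[T,T+\ell]$.

Suppose $T'>T$. Since $T+2\ell\le t_+$, the same argument gives a pulse of $k$ in $(T,T+2\ell]$. But by (6) and (12), the next pulse of $k$ comes no earlier than $T+4\bar h_k+5>T+2\ell$. Hence $T'=T$, and connectivity gives the first claim.

The second claim holds because an anchor whose age is at least $4D+5$ must fire.

Finally, for every anchor $k$,

$$T_{n+1}-T_n=4\bar h_k+5+\beta_k,$$

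where the bit is evaluated at time $T_n+4\bar h_k+4$. This equation determines both $\bar h_k$ and $\beta_k$, so neither depends on $k$. The common value of $\bar h_k$ is $H$. ∎

Write

$$\tau_n=T_n-1,\qquad \pi_n=z_r^{\tau_n},\qquad \varepsilon=\sup_t|\omega^t|,\qquad \Lambda=37N^2D.$$

Thus $\pi_n$ is the correction issued by $r$. The next lemma shows that agreement on one bit forces agreement on the corrections.

**Lemma 4.** *Let $T_n,T_{n+1}\in J$ and $t\in[T_n,\tau_{n+1}]$. Then $b_i^t=T_n$ if $\bar e_i\le t-T_n$, and $b_i^t<T_n$ otherwise. Moreover,*

$$|z_k^{\tau_n}-\pi_n|\le\Lambda\varepsilon\quad\text{for all }k\in Z,\tag{13}$$

$$|u_i^t-\pi_n|,\ |v_i^t-\pi_n|\le\Lambda\varepsilon\quad\text{whenever }b_i^t=T_n.\tag{14}$$

*Proof.* The claim on the stamps follows from (11).

Put $\zeta_k=z_k^{\tau_n}$. For an anchor $k$, let $R_k^t=\{k\}$. For a non-anchor $i$, let $R_i^t$ be the set of anchors joined to $i$ by a free walk of length at most $t-T_n$. Then $R_i^t\ne\emptyset$ exactly when $b_i^t=T_n$. For non-anchors, $R_i^{t+1}=\bigcup_{j\in\bar{\mathcal N}_i}R_j^t$.

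Induction on $t$ therefore gives, whenever $b_i^t=T_n$,

$$\Big|u_i^t-\max_{l\in R_i^t}\zeta_l\Big|,\ \Big|v_i^t-\min_{l\in R_i^t}\zeta_l\Big|\le(t-T_n+1)\varepsilon.\tag{15}$$

For $k\in Z$, let $\mathcal R_k$ be the set of anchors joined to $k$ by a free walk of length at most $4H+5$, including $k$ itself. This relation is symmetric, and by (12) it contains adjacency. Set

$$U_k=\max_{l\in\mathcal R_k}\zeta_l-\zeta_k,\qquad V_k=\zeta_k-\min_{l\in\mathcal R_k}\zeta_l .$$

At $t=T_n+4H+4$, all stamps are equal and $\bigcup_{j\in\bar{\mathcal N}_k}R_j^t=\mathcal R_k$. By (15), the quantity tested in (6) then differs from $U_k-V_k$ by at most

$$(16H+21)\varepsilon\le\varepsilon':=37D\varepsilon .$$

Suppose the common bit is $0$. Then $U_k\le V_k+\varepsilon'$ for all $k$. If $V_k>0$, choose $l\in\mathcal R_k$ attaining the minimum. Then $\zeta_l<\zeta_k$, and symmetry gives

$$V_k\le U_l\le V_l+\varepsilon'.$$

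After at most $N-1$ such steps, we reach an anchor with $V=0$. Hence $V_k\le(N-1)\varepsilon'$ for all $k$.

The values of $\zeta$ at adjacent anchors thus differ by at most $(N-1)\varepsilon'$, and so

$$\max\zeta-\min\zeta\le(N-1)^2\varepsilon'.$$

If the common bit is $1$, the same argument applies to $-\zeta$. This proves (13). Combining the last bound with (15) proves (14). ∎

### C. Recovering the Original Dynamics

We now add back the corrections. Given a pulse $T_m\in J$ with $m\ge1$, define on $[\tau_1,\tau_m]$

$$y_i^t=z_i^t+\sum_{n\ge1:\ T_n+\bar e_i\le t}\pi_n .$$

**Lemma 5.** *We have $y^{\tau_1}=z^{\tau_1}$, and $y^{\tau_n}-z^{\tau_n}\in\operatorname{span}\mathbf 1$ for $1\le n\le m$. On $[\tau_1,\tau_m]$, we have $|p-Ky|\le\sqrt N\Lambda\varepsilon$. On this interval, $(x,y)$ solves (4) with perturbations $(w+\tilde w,\nu+\tilde\nu)$, where*

$$|(\tilde w,\tilde\nu)|\le(2L+1)\sqrt N\Lambda\varepsilon .$$

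*Proof.* Consecutive pulses are more than $H$ steps apart. This gives the first claims. It also shows that all stamps equal $T_{n-1}$ at time $\tau_n$, so $p=Ky$ at these times.

Let $t\in[T_n,\tau_{n+1}]$ with $1\le n<m$. Each stamp is then $T_n$ or $T_{n-1}$. The sum defining $y_i^t$ contains $\pi_1,\dots,\pi_{n-1}$, and it contains $\pi_n$ exactly when $b_i^t=T_n$.

Therefore $(y_i-y_j)-(z_i-z_j)$ equals $\pi_n$, $-\pi_n$ or $0$, according as $a_i<a_j$, $a_i>a_j$ or $a_i=a_j$. By (14), it is within $\Lambda\varepsilon$ of $o_{ij}$. Since $\sum_jk_{ij}=K_{ii}<1$, the bound on $p-Ky$ follows.

Next, let $t\in[\tau_1,\tau_m-1]$. The correction $\Delta_i^t$ vanishes unless $t+1=T_n+\bar e_i$ for some $1\le n<m$. In that case, it is within $\Lambda\varepsilon$ of $\pi_n$, by (13) for anchors and by (14) for non-anchors. These are exactly the steps at which $\pi_n$ enters $y_i$. Hence

$$|y^+-y-G(x,p)-\nu|\le\sqrt N\Lambda\varepsilon .$$

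Replacing $p$ by $Ky$ changes each of $F$ and $G$ by at most $L\sqrt N\Lambda\varepsilon$. ∎

The last phase is infinite and contains infinitely many pulses. Applying Lemma 5 to it proves claim (iii).

### D. The ISS Estimate

The state at time $t$ does not depend on the perturbations from time $t$ on, so we may set these to zero. It therefore suffices to prove (9) with $\delta=\sup_t|(w^t,\nu^t,\omega^t)|$ in place of $|(w,\nu,\omega)|_{t-1}$. Note that $\varepsilon\le\delta$.

Put $\bar z=z^\star-z_r^\star\mathbf 1$, and define

$$E^t=|(x^t-x^\star,\ z^t-\bar z,\ u^t,\ v^t)|+\max_{k\in Z^t}|\bar z_k| .$$

The last term measures how far the current anchors are from admitting a common equilibrium. Including it is what makes the late loss of an anchor harmless.

By Lemma 1, that term is nonincreasing. Every anchor satisfies $|z_k|\le E$. It follows that $|\Delta|\le CE$ and $|p-Kz^\star|\le CE$. Since $F$ and $G$ are Lipschitz and $(x^\star,\bar z)$ is an equilibrium of (4), at every time

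$$E^{t+1}\le C(E^t+\delta).\tag{16}$$

**Lemma 6.** *For every phase and every $t\in[t_-,t_++1]$,*

$$E^t\le C\mu^{t-t_-}E^{t_-}+C\delta.\tag{17}$$

*Proof.* First consider $t=\tau_n$, where $n\ge2$ and $T_{n+1}\in J$. Let $\varphi(t)=\mu^{t-\tau_1}E^{\tau_1}+\delta$. Lemma 5 and (5) give, on $[\tau_1,\tau_n]$,

$$|(x^t,y^t)|_{\mathcal A^\star}\le C\varphi(t),\qquad\text{and hence}\qquad|G(x^t,p^t)|\le C\varphi(t).$$

Agent $r$ resets its integrator whenever it fires, and applies no other correction. So

$$\pi_n=\sum_{t=\tau_{n-1}}^{\tau_n-1}\big(G_r(x^t,p^t)+\nu_r^t\big).$$

The sum has at most $4D+6$ terms, and therefore $|\pi_n|\le C\varphi(\tau_n)$. Likewise $|\pi_{n-1}|\le C\varphi(\tau_n)$, where for $n=2$ we use $|\pi_1|\le E^{\tau_1}$.

We can now bound each part of $E^{\tau_n}$.

- Since $y-z\in\operatorname{span}\mathbf 1$ at $\tau_n$, we have $|(x,z)|_{\mathcal A^\star}\le C\varphi(\tau_n)$. Together with $z_r-\bar z_r=\pi_n$, this gives $|(x-x^\star,z-\bar z)|\le C\varphi(\tau_n)$.
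- By (14) for the pulse $T_{n-1}$, all $u_i$ and $v_i$ are within $\Lambda\delta$ of $\pi_{n-1}$.
- By (13), every anchor satisfies $|\bar z_k|\le|z_k-\bar z_k|+|\pi_n|+\Lambda\delta$.

Thus $E^{\tau_n}\le C\varphi(\tau_n)$. By Lemma 3, $\tau_1-t_-\le C$, so (16) gives $E^{\tau_1}\le C(E^{t_-}+\delta)$. This proves (17) at $\tau_n$.

By Lemma 3 and the definition of $J$, every other $t\in[t_-,t_++1]$ comes at most $C$ steps after $t_-$ or after one of these $\tau_n$. A bounded number of applications of (16) completes the proof. ∎

Composing (17) over at most $N$ phases yields

$$E^t\le C\mu^tE^0+C\delta\qquad\forall t\in\mathbb N.\tag{18}$$

It remains to construct $\mathcal B^\star$. Let $\mathcal Q$ be the set of counter configurations reachable in exactly $t_c$ steps, from some configuration and with some sequence of bits. It is finite by Lemma 2. It is forward invariant for all bits, because the rules are time-invariant.

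We claim that

$$|q^t|_{\mathcal Q}\le C\mu^t|q^0|_{\mathcal Q}.\tag{19}$$

The left side vanishes if $q^0\in\mathcal Q$ or $t\ge t_c$. Otherwise $|q^0|_{\mathcal Q}\ge1$, and (19) holds because the largest counter grows by at most one per step.

Define

$$\mathcal B^\star=\big\{(x,z,0,0,q):\ (x,z)\in\mathcal A^\star,\ q\in\mathcal Q,\ z_k=0\text{ for every anchor $k$ of $q$}\big\}.$$

Each $q$ has an anchor, so it contributes at most one point. Hence $\mathcal B^\star$ is finite.

It is also nonempty. Along an unperturbed solution, $\max_{k\in Z^t}|\bar z_k|$ takes finitely many values and tends to zero by (18). So it eventually vanishes, and then $(x^\star,\bar z,0,0,q^t)\in\mathcal B^\star$ for large $t$.

Finally, let $W=E+|q|_{\mathcal Q}$, at any state in which $r$ is an anchor. Let $c_0$ be the minimum of $1$ and the nonzero numbers $|z_i^\star-z_j^\star|$. We compare $W$ with $|s|_{\mathcal B^\star}$.

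- If $W<c_0$, then $(x^\star,\bar z,0,0,q)\in\mathcal B^\star$, so $|s|_{\mathcal B^\star}\le W$.
- If $|s|_{\mathcal B^\star}<1$, the nearest point of $\mathcal B^\star$ has the same counters as $s$. It is therefore $(x^\star,\bar z,0,0,q)$, and $W=|s|_{\mathcal B^\star}$.
- Both $W$ and $|s|_{\mathcal B^\star}$ always lie between $|s|-C$ and $2|s|+C$.

These three facts give $C^{-1}W\le|s|_{\mathcal B^\star}\le CW$. Adding (18) and (19) proves (9), and completes the proof of Theorem 1. ∎

## V. Illustrative Example

Take the costs used in [2], $f_1(\theta)=(\theta-1)^2$ and $f_2(\theta)=(\theta-4)^2$, with $k_{12}=0.2$. Then $\theta^\star=2.5$ and $z_2^\star-z_1^\star=15\gamma$. Model a rounding bias by $\nu=-\epsilon\mathbf 1$, with $w=0$ and $\omega=0$.

In (3), the mean of $z$ decreases by $\epsilon$ at every step, so it diverges. A leak $z^+=(1-\lambda)z+Kx+\nu$ stops the drift. However, even for $\epsilon=0$, it leaves the equilibrium disagreement

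$$x_2-x_1=\frac{6\gamma}{0.4+2\gamma+0.16/\lambda}>0 .$$

In the recentered algorithm, let agent 1 be the only anchor. Then $H=1$, and there is a solution of period 9 with pulses at $t=9n$. For $j=0,\dots,8$, it is given by

$$x=2.5\cdot\mathbf 1,\qquad u=v=-9\epsilon\mathbf 1,\qquad z_1^{9n+j}=-(j+1)\epsilon,$$

$$z_2^{9n+j}-z_1^{9n+j}=\begin{cases}15\gamma-9\epsilon,&j=0,\\15\gamma,&j\ge1.\end{cases}$$

At $j=0$, agent 1 has applied the correction and agent 2 has not. The term $o_{12}=-9\epsilon$ cancels the mismatch, so $p=Kz^\star$ at all times. The state is bounded, and the estimates are exactly optimal.

## VI. Conclusions

The drifting mode identified in [2] can be removed by anonymous agents that know nothing about the network. Exactness, arbitrary initialization and the convergence rate are all preserved, and the target set becomes finite. Neither gossip algorithms nor smooth algorithms can achieve this on all networks.

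Our results concern a scalar decision variable, synchronous updates and a fixed undirected graph, and they treat the counters as digital. We do not know whether the transient constant in (9) can be made polynomial in $N$. It is also open whether a continuous but nonsmooth algorithm can have a compact optimal attractor on all graphs of bounded degree.
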